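# Lifted Cover Inequalities from Surrogate Constraints: A Fibonacci Threshold for Branch-and-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study branch-and-cut algorithms for 0-1 programs that branch on variables and derive sequential lifted cover inequalities (LCIs) from surrogate constraints, that is, from arbitrary inequalities valid for the current linear relaxation. Let $f_k$ be the $k$th Fibonacci number. Once $k\ge5$ variables are fixed, $O(nk)$ such LCIs yield any knapsack cut with integer coefficients of absolute value at most $f_{k-1}$. This threshold is sharp to within one variable. Consequently, LCIs alone simulate Chvátal–Gomory cuts, split cuts and all cuts valid for the 0-1 solutions of two rows. The overhead is polynomial if the coefficients are polynomially bounded, or if fixed variables may be appended to the model.

For almost all of Chvátal's random knapsack problems, and without an objective cutoff row, the smallest tree has $2^{(\kappa+o(1))n}$ nodes, where $\kappa=1/\log_2(1+\sqrt5)\approx0.5902$. If either surrogate constraints or down-lifting is disallowed, it has $2^{n-o(n)}$ nodes.

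---

Let $B^n=\{0,1\}^n$ and $N=\{1,\dots,n\}$. After complementing variables and omitting those with coefficient zero, any linear inequality in 0-1 variables becomes a knapsack constraint $\sum_j a_jx_j\le b$ with positive weights. Let $C_1$ and $C_2$ be disjoint sets of its variables, with $|C_1|\ge2$, such that $C_1$ is a minimal cover when the variables in $C_2$ equal one. Hold the variables in $C_2$ at one and those outside $C_1\cup C_2$ at zero. Then

$$\sum_{j\in C_1}x_j\le |C_1|-1$$

is valid. A *lifted cover inequality* (LCI) is obtained by releasing the held variables one at a time. Suppose the current inequality is $px\le R$ and $x_j$ is released next. Let $z$ be the maximum of $px$ over the solutions in which $x_j$ takes the opposite of its held value and the other held variables keep theirs.

- If $x_j$ was held at zero, it is *lifted up* and receives the coefficient $R-z$.
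- If $x_j$ was held at one, it is *lifted down*. It receives the coefficient $z-R$, and the right-hand side becomes $z$.

As usual, we admit only sequences in which all these maximization problems are feasible. The LCI is *simple* if $C_2=\emptyset$.

LCIs have been central to computation since the work of Crowder, Johnson, and Padberg;[6] see also Gu, Nemhauser, and Savelsbergh.[13] The known results on tree size are negative, however. Chvátal[5] proved that branch-and-bound needs exponentially many nodes on almost all knapsack problems from a natural random class. Gu, Nemhauser, and Savelsbergh[14] constructed instances that remain exponential when simple LCIs are added, including those of higher order, which are derived from earlier LCIs. Hunsaker and Tovey[15] showed that Chvátal's instances also resist simple LCIs. Gläser and Pfetsch[10] give lower bounds for branching on general disjunctions, for programs with many constraints.

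On the positive side, Balas and Zemel[1] showed that lifting and complementing produce every facet of a knapsack polytope, but their lifting is simultaneous. These results leave open how much sequential lifting can achieve when it is used in full generality.

Gomory cuts and mixed integer rounding cuts are derived from combinations of rows, and the same has been done for knapsack cuts (Glover, Sherali, and Lee,[11] Fischetti and Lodi,[9] Bodur et al.[2]). We give LCIs this freedom. Consider a node of a search tree for a 0-1 program with rational data. Let $Q$ be its linear relaxation, defined by the constraints, the bounds, the branching decisions and the cuts added at the node or its ancestors. A *surrogate constraint* is a rational inequality valid for $Q$. A *surrogate LCI* is an LCI of a surrogate constraint, and it is used in the subtree of the node. Note that a fixed variable can be given any weight in a surrogate constraint. Our constructions depend on this.

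Let $f_1=f_2=1$, $f_3=2,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$.

In Section 1, we show that with $k\ge5$ fixed variables, surrogate LCIs generate every knapsack cut with coefficients at most $f_{k-1}$. They generate no new facet whose nonzero coefficients all exceed $f_k$.

In Section 2, we deduce that surrogate LCIs simulate the standard general-purpose cuts, under the conditions stated in the abstract. They also solve every knapsack problem with a pseudo-polynomial tree. If the objective cutoff may be used as a row, the exponential instances of [14] need only 32 leaves.

In Section 3, we determine the exponent of the smallest tree for Chvátal's instances. The lower bounds cover non-simple LCIs of every order, whose coefficients can be exponentially large, and they allow any number of cuts.

These results concern the strength of the cuts. Our surrogate constraints are constructed for the purpose, and we do not propose them as a practical separation routine.

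## 1. The Inequalities Generated at a Given Depth

In this section we consider a node at which $k$ variables are fixed. The other variables are *free*. A *point of the node* is a vector in $B^n$ that agrees with the fixed values, whether or not it is feasible. An inequality has been *generated* once it is valid for $Q$.

We first show that one LCI can lower a right-hand side by one. The Fibonacci weights in the proof come from Gu's example[12] of an LCI with exponential coefficients. Chen and Dai[3] combined that example with a final down-lifting step to prove that lifting is NP-hard, and we adapt their idea.

**Proposition 1.** Let $k\ge5$. Let $ux\le t$ be valid for $Q$, with $u$ and $t$ integral and $|u_j|\le f_{k-1}$ for all free $j$. Suppose that some surrogate constraint $rx\le r_0$ is violated by every point of the node with $ux=t$. Then one surrogate LCI generates $ux\le t-1$.

*Proof.* We may assume $Q\ne\emptyset$. Substitute the fixed values, so that $u$ and $r$ involve only free variables. After adding a large multiple of $ux\le t$ to $rx\le r_0$, we have, for 0-1 vectors $x$,

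$$ux\ge t\ \Longrightarrow\ rx>r_0. \tag{1}$$

Complement free variables so that $u\ge0$, and so that $r_j\ge0$ whenever $u_j=0$. Then $t\ge0$. Choose a rational $\eta>0$ with $\eta(\|r\|_1+|r_0|)<1/2$.

Put $h=k-1$. Complement and rename the fixed variables so that $y_1=\dots=y_h=1$ and $y_0=0$ at the node.

We next define weights $g_i$. Start with $g_1=g_2=1$ and $(R,E)=(1,1)$. For $i=3,\dots,h$, alternate between the following two steps, in such a way that the last is a down step.

- *Up step:* set $g_i=R$ and replace $E$ by $E+R$.
- *Down step:* set $g_i=E$ and replace $R$ by $R+E$.

At every stage the weights defined so far sum to $R+E$. Every integer between $0$ and $R+E$ is a subset sum of them, because no new weight exceeds the sum of the earlier ones. The final values are $\bar R=f_h$ and $\bar E=f_{h-1}\ge2$.

Put $g_0=\bar E+t+\eta r_0-\frac12\ge1$, and write $gy=\sum_{i=1}^hg_iy_i$. The inequality

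$$g_0y_0+gy+(u+\eta r)x\le \bar R+\bar E+t+\eta r_0 \tag{2}$$

is valid for $Q$ and has nonnegative weights. A free variable of weight zero has $u_j=0$ and can be ignored.

Let $C_1=\{y_1,y_2\}$, and let $C_2$ consist of $y_0$ and the variables of the down steps. The latter have total weight $\bar R-1$, so setting $C_2$ to one leaves capacity $3/2$. Hence $C_1$ is a minimal cover of the restricted constraint. All weights in $C_1\cup C_2$ are at least one, so this union is also a minimal cover of (2). We lift $y_1+y_2\le1$ in three stages.

*Stage 1.* Lift $y_3,\dots,y_h$ in this order. By induction, each lifted variable has its weight as its coefficient, the right-hand side is the current $R$, and the available capacity is $R+\frac12$. Indeed, an up step leaves capacity $\frac12$ and gives the coefficient $R$. A down step makes room for all earlier variables and gives the coefficient $E$. We arrive at $gy\le\bar R$.

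*Stage 2.* Lift up the free variables. While $y_0=1$, constraint (2) has the same 0-1 solutions as $gy+ux\le\bar R$. Because $\bar R-u_j$ is a subset sum of $g_1,\dots,g_h$, the coefficient of $x_j$ is exactly $u_j$.

*Stage 3.* Lift down $y_0$. This gives the LCI

$$(z-\bar R)y_0+gy+ux\le z,$$

where $z$ is the maximum of $gy+ux$ over the solutions of (2) with $y_0=0$. If $gy+ux\ge\bar R+\bar E+t$, then $ux\ge t$, and (1) shows that (2) is violated. Therefore $z\le\bar R+\bar E+t-1$.

At the node we have $y_0=0$ and $gy=\bar R+\bar E$, so the LCI implies $ux\le t-1$. ■

**Example 1**

Let $ux=\sum_{j\in N_1}2x_j+\sum_{j\in N_2}3x_j$, and let $m\le\sum_ju_j$ be a positive integer. Suppose that $ux\le m+\frac12$ is valid for $Q$ and that five other variables are fixed as above. Then

$$(m+2)y_0+y_1+y_2+y_3+2y_4+ux\le m+\tfrac{11}{2}$$

is a surrogate constraint. Take $C_1=\{y_1,y_2\}$ and $C_2=\{y_4,y_0\}$, and lift in the order $y_3,y_4,x,y_0$. The LCI has the same left-hand side and right-hand side $m+5$. At the node it reads $ux\le m$.

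We call an inequality a *knapsack cut* if it holds for all points of the node that satisfy some single surrogate constraint. This class contains all Chvátal–Gomory cuts and all facets of the knapsack polytope of any surrogate constraint.

To generate these cuts, we combine Proposition 1 with two devices from the study of Chvátal rank. These are the unit steps of Chvátal[4] and the bit scaling of Eisenbrand and Schulz.[7]

**Theorem 2.** Let $k\ge5$ and $1\le W\le f_{k-1}$. Every knapsack cut $wx\le w_0$ with $w$ integral and $\|w\|_\infty\le W$ can be generated by at most $n\lceil\log_2(W+1)\rceil$ surrogate LCIs.

*Proof.* Let $X$ be the set of points of the node that satisfy the surrogate constraint. Proposition 1 performs the following operation with one LCI.

> *Unit step.* Given a valid inequality $ux\le t$ for $Q$, with $u,t$ integral, $\|u\|_\infty\le W$, and $ux<t$ on $X$, generate $ux\le t-1$.

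If $X=\emptyset$, a unit step with $u=0$ and $t=0$ makes $Q$ empty. Otherwise, complement variables so that $w\ge0$. Put $L=\lceil\log_2(W+1)\rceil$, $w^i=\lfloor w/2^i\rfloor$ and $z_i=\max\{w^ix:x\in X\}$.

The inequality $w^Lx\le z_L$ is $0\le0$. Suppose that $w^{i+1}x\le z_{i+1}$ has been generated. Since $w^i-2w^{i+1}$ is a 0-1 vector, the inequality $w^ix\le2z_{i+1}+n$ is valid for $Q$, and $z_i\ge2z_{i+1}$. So at most $n$ unit steps generate $w^ix\le z_i$. Finally, $z_0\le w_0$. ■

The same method reaches cuts that come from a disjunction or from two rows. Let $s$ and $s_0$ be integral, and let $S^-$ and $S^+$ be surrogate constraints. Let $X$ consist of the points of the node that satisfy

$$(sx\le s_0\text{ and }S^-)\qquad\text{or}\qquad(sx\ge s_0+1\text{ and }S^+).$$

We call an inequality valid for $X$ a *two-sided cut*. Besides knapsack cuts, this class contains two important families.

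1. *Split cuts*, and hence Gomory mixed integer, mixed integer rounding and lift-and-project cuts. Suppose $wx\le w_0$ holds on $Q\cap\{sx\le s_0\}$. By linear programming duality, $wx-\lambda(sx-s_0)\le w_0$ is valid for $Q$ for some $\lambda\ge0$. This inequality serves as $S^-$, and $S^+$ is obtained in the same way.

2. *All inequalities valid for the 0-1 solutions of two surrogate constraints.* Take these constraints as $S^-$ and $S^+$, and let $sx\le s_0$ be $S^+$ written with integer data.

**Theorem 3.** Let $k\ge5$, $W\ge1$ and $3nW^2\le f_{k-1}$. Every two-sided cut $wx\le w_0$ with $w$ integral and $\|w\|_\infty,\|s\|_\infty\le W$ can be generated by $O(n^2\log^2(2nW))$ surrogate LCIs.

*Proof.* Let $s_{\min}$ and $s_{\max}$ be the extreme values of $sx$ on $B^n$. We may assume $s_{\min}\le s_0<s_{\max}$, since otherwise Theorem 2 applies. Put $D=s_{\max}-s_{\min}+1\le nW+1$. By the proof of Theorem 2, it suffices to perform a unit step for the present set $X$ with $O(n\log(2nW))$ LCIs.

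Add a large multiple of $ux\le t$ to $S^+$. A point of the node that satisfies the resulting constraint has either $ux\le t-1$, or $ux=t$ and $sx\le s_0$. In both cases,

$$(Du+s)x\le Dt+s_0.$$

So this inequality is a knapsack cut. Using $S^-$, we see in the same way that

$$(Du-s)x\le Dt-s_0-1$$

is a knapsack cut. Both have coefficients of absolute value at most $3nW^2$, and we generate them by Theorem 2. Their sum gives $ux\le t-1/(2D)$. Proposition 1, with this last inequality as $rx\le r_0$, now generates $ux\le t-1$. ■

Next we show that the Fibonacci numbers in Theorem 2 are unavoidable.

**Proposition 4.** List the nonzero coefficients of an LCI in the order in which they are introduced, beginning with $C_1$. For $i\ge2$, the $i$th of them has absolute value at most $f_{i-1}$.

*Proof.* We work with the complemented variables, in which all coefficients are nonnegative. Let $R$ be the current right-hand side and $R+E$ the current sum of the coefficients. Up-lifting gives a coefficient of at most $R$ and adds it to $E$. Down-lifting gives a coefficient of at most $E$ and adds it to $R$.

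We claim that when there are $i$ nonzero coefficients, $\max\{R,E\}\le f_i$ and $R+E\le f_{i+1}$. This holds for the cover inequality, where $(R,E)=(i-1,1)$. The next nonzero coefficient is at most $f_i$. The new maximum is then at most the old sum, and the new sum is at most $f_{i+1}+f_i$. ■

**Theorem 5.** Let $k\ge1$, and suppose that the convex hull of the feasible points of the node is full-dimensional in the free variables. Let $wx\le w_0$ define one of its facets, where the $w_j$ are relatively prime integers and every nonzero $|w_j|$ exceeds $f_k$. If this inequality is not valid for the relaxation without cuts, then no set of LCIs valid at the node generates it.

*Proof.* If the inequality is valid for $Q$, it defines a facet of $Q$. Some LCI must then become a positive multiple of it when the fixed values are substituted, and the multiplier is an integer. But by Proposition 4, the first nonzero coefficient of a free variable in this LCI has absolute value at most $f_k$. ■

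Such facets exist with coefficients just above $f_k$. Put $W=f_k+1$. Take $m$ variables of weight $W$ and $m$ of weight $W+1$, with right-hand side $mW+\frac12$, where $m$ is large compared with $W$. At any node with $k$ fixed variables, rounding the right-hand side down gives a facet. This is because its tight points admit exchanges within each weight class, as well as an exchange of $W+1$ light items for $W$ heavy ones.

## 2. Branch-and-Cut Based on Surrogate LCIs

We consider maximization problems with an integral objective and optimal value $z^*$. Branching is on variables. A node is *fathomed* if its relaxation is infeasible or has value less than $z^*+1$. A *tree* is a branch-and-cut tree all of whose leaves are fathomed.

Put $\omega=\log_\varphi2<1.45$. For the smallest $k\ge5$ with $f_{k-1}\ge W$, we have $2^k=O(W^\omega)$.

**Theorem 6.** Suppose a 0-1 program has a tree that uses two-sided cuts whose integral vectors $w$ and $s$ have entries of absolute value at most $W$. Let $T$ be its total number of nodes and cuts.

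1. The program has a tree that uses only surrogate LCIs and has $O\big(T\,(nW^2)^\omega\, n^2\log^2(2nW)\big)$ nodes and cuts.
2. If $O(\log(2nW))$ variables fixed at zero are appended to the program, no additional branching is needed, and each cut can be replaced by $O(n^2\log^2(2nW))$ surrogate LCIs.

*Proof.* Let $k\ge5$ be smallest with $f_{k-1}\ge3nW^2$. Part 2 follows by applying Theorem 3 to each cut in turn. The appended variables do not occur in the cuts to be generated, so $n$ still counts only the original variables.

For part 1, enumerate completely if $k\ge n$. Otherwise, branch on any $k$ variables. Repeat the given tree below each of the $2^k$ resulting nodes, skipping branchings on variables that are already fixed, and generate its cuts by Theorem 3. By induction, each relaxation is contained in the corresponding relaxation of the given tree. Hence the required surrogate constraints are available and all leaves are fathomed. ■

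The converse simulation fails for Chvátal–Gomory cuts. Filmus, Hrubeš, and Lauria[8] exhibit pairs of inequalities without a common 0-1 solution whose refutation needs superpolynomially many such cuts, and appending fixed variables does not change this. With the appended variables, Theorem 2 derives the negation of one inequality from the other using polynomially many LCIs.

**Theorem 7.** Consider $\max\{cx:ax\le b,\ x\in B^n\}$, with positive integer data and $a_j\le b$ for all $j$. Let $C=\max_jc_j$. Using only surrogate LCIs:

1. There is a tree with $O(C^\omega)$ nodes and $O(n\log 2C)$ cuts per leaf.
2. If $O(\log 2C)$ fixed variables are appended, $O(n\log 2C)$ cuts solve the problem at the root.
3. For $0<\varepsilon\le1$, a total of $O((n/\varepsilon)^\omega)$ nodes suffices to bring every leaf bound down to at most $(1+\varepsilon)z^*$.
4. Suppose an integral inequality $wx\le w_0$ with $\|w\|_\infty\le W$ has the same 0-1 solutions as $ax\le b$. If the cutoff $cx\ge z^*+1$ is added as a row, there is a tree with $O(W^\omega)$ nodes and $O(n\log 2W)$ cuts per leaf.

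*Proof.* In each case we fix as many variables as Theorem 2 requires, or enumerate completely if there are too few. For parts 1 and 2, generate the knapsack cut $cx\le z^*$.

For part 3, let $U=\varepsilon C/n$ and $w=\lfloor c/U\rfloor$. Generate the knapsack cut $wx\le z^*/U$. It implies $cx\le z^*+nU\le(1+\varepsilon)z^*$.

For part 4, the inequality $wx\le w_0$ is a knapsack cut for the constraint, and $wx\ge w_0+1$ is a knapsack cut for the cutoff row. Together they make the relaxation infeasible. ■

Every lifting problem in these constructions has objective coefficients at most $f_{k-1}$. It can therefore be solved by dynamic programming in time polynomial in $f_k$ and the length of the data. For parts 1 and 2 this bound is only pseudo-polynomial.

**Example 2**

The instances of Gu, Nemhauser, and Savelsbergh[14] have $20m$ variables and require at least $2^m$ nodes with simple LCIs of all orders. By their Proposition 7, the feasible set is that of

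$$\sum_{j=1}^{12m}2x_j+\sum_{j=12m+1}^{20m}3x_j\le6m.$$

Their proof rests on the fact that this inequality is unavailable up to depth $m$. Because $f_4=3$, surrogate LCIs generate it at depth five. With the cutoff row, part 4 of Theorem 7 gives a tree with 32 leaves and $O(m)$ cuts in all.

## 3. Random Knapsack Problems

Let $a_1,\dots,a_n$ be independent and uniform on $\{1,\dots,M\}$, where $M/2^n\to\infty$. Chvátal[5] takes $M=10^{n/2}$. Writing $a(G)=\sum_{j\in G}a_j$, we consider

$$\max\{ax:\ ax\le b,\ x\in B^n\},\qquad b=\lfloor a(N)/2\rfloor. \tag{3}$$

In this section no variables are appended and no cutoff row is used. Thus every cut is valid for all feasible points of its node.

We will show that fathoming a typical node requires a cut almost parallel to $a$, and that such a cut cannot have several small coefficients. Rothvoß and Sanità[18] used a similar link with Diophantine approximation to bound Chvátal rank. Lueker[16] proved that the subset sums of random numbers are exponentially dense. We need a counting version of this fact that holds at all nodes simultaneously, and we prove it first.

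Write $a_j=\lceil M\alpha_j\rceil$, with the $\alpha_j$ independent and uniform on $(0,1]$. Fix constants $\mu\ge\varepsilon>0$ with $\mu+\varepsilon<1$, and put

$$\delta=2^{-\mu n},\qquad S=2^{n^{0.6}}.$$

We assume throughout that $n$ is large, so that in particular $\delta M\ge n$. "Almost surely" means with probability tending to one. The symbols $c,c'$ denote positive constants that depend only on $\mu$ and $\varepsilon$, and $e$ is the all-ones vector. We identify $B^G$ with the vectors in $B^n$ that vanish outside $G$.

**Proposition 8.** Let $\mathcal A$ be a family of $2^{O(n\log n)}$ subsets of $B^n$ that does not depend on $\alpha$. Almost surely, for every $A\in\mathcal A$ and every interval $I$ of length $\delta$,

$$|\{x\in A:\alpha x\in I\}|\le S(\delta|A|+1).$$

*Proof.* It suffices to prove the bound for the $O(n/\delta)$ intervals $[i\delta,(i+2)\delta]$ that meet $[0,n]$. Fix one of them and a set $A$, and let $t=\lceil\sqrt n\rceil$.

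Any $t$ linearly independent 0-1 vectors have a $t\times t$ minor of absolute value at least one. So their values $\alpha x$ all lie in the interval with probability at most $(2\delta)^t$. The expected number of such ordered tuples in $A$ is at most $(2\delta|A|)^t$.

A subspace of dimension $d$ contains at most $2^d$ points of $B^n$ (Odlyzko[17]). Hence, if $m>S(\delta|A|+1)\ge2^t$ points of $A$ have values in the interval, they form at least $(m/2)^t$ independent tuples. By Markov's inequality, this has probability at most $(4/S)^t=2^{-\Omega(n^{1.1})}$. A union bound completes the proof. ■

**Proposition 9.** Almost surely the following holds. Let $|G|\ge(\mu+\varepsilon/2)n$, and let $I$ be a closed interval of length $2\delta$ lying within $2\sqrt n$ of $\alpha(G)/2$. Then at least $2^{|G|}\delta/n^2$ points $x\in B^G$ have $\alpha x\in I$.

*Proof.* **Step 1.** For fixed $\theta\ge1/4$ and $\xi>0$, the number $\alpha_j\theta$ is within $2\xi$ of an integer with probability at most $20\xi$. This happens for at least $\varepsilon n/8$ indices with probability at most $2^n(20\xi)^{\varepsilon n/8}$. For a small constant $\xi$, this is below $16^{-n}$.

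Take a union bound over a grid of spacing $\xi$. Almost surely, for every $\theta\in[1/4,8^n]$, fewer than $\varepsilon n/8$ of the numbers $\alpha_j\theta$ are within $\xi$ of an integer. Consequently, for all such $\theta$ and all $J$ with $|J|\ge\varepsilon n/4$,

$$\prod_{j\in J}\cos^2(\pi\alpha_j\theta)\le \exp(-cn)\qquad\text{and}\qquad\sum_{j\in J}\alpha_j^2\ge cn. \tag{4}$$

The second inequality comes from $\theta=1/4$.

**Step 2.** Let $|H|\ge(\mu+\varepsilon/3)n$, and define the probability density

$$h_H(t)=\frac{|\{x\in B^H:\ |\alpha x-\alpha(H)/2-t|\le\delta/2\}|}{2^{|H|}\delta}.$$

Its Fourier transform is

$$\hat h_H(\theta)=\frac{\sin\pi\delta\theta}{\pi\delta\theta}\prod_{j\in H}\cos(\pi\alpha_j\theta).$$

Choose $J\subseteq H$ of size $\lceil\varepsilon n/4\rceil$. Since $|H\setminus J|\ge\mu n$, Proposition 8, applied to the family of all sets $B^G$, gives $h_{H\setminus J}\le2S$. By Parseval's identity, $\int|\hat h_{H\setminus J}|^2\le2S$. With (4), we get

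$$\int_{|\theta|>1/4}|\hat h_H|^2\le2S\exp(-cn)+\delta^{-2}8^{-n}\le \exp(-c'n). \tag{5}$$

Let $h^0$ be the inverse transform of the restriction of $\hat h_H$ to $|\theta|\le1/4$. Let $\sigma^2=\frac14\sum_{j\in H}\alpha_j^2$, which is $\Theta(n)$ by (4). For $|y|\le\sigma/4$, the function $\hat h_H(y/\sigma)$ is bounded by $\exp(-2\pi^2y^2)$. It converges to this bound on compact sets, uniformly in $H$. Therefore

$$\sigma h^0(t)-(2\pi)^{-1/2}\exp(-t^2/2\sigma^2)\to0$$

uniformly, and $h^0(t)\ge2/n$ for $|t|\le3\sqrt n$.

Let $Z(H)$ be the set of numbers $\alpha(H)/2+t$ with $|t|\le3\sqrt n$ and $h_H(t)<1/n$. By (5) and Parseval's identity, almost surely every $Z(H)$ has measure at most $n^2\exp(-c'n)$.

**Step 3.** Let $T$ be a large constant. Given $G$, let $j_1,\dots,j_T$ be its first $T$ elements and let $H$ be the rest. Fix $\tau\in\delta\mathbb Z\cap[0,n]$.

The set $Z(H)$ is independent of $\alpha_{j_1},\dots,\alpha_{j_T}$. So the probability that it obeys the bound of Step 2 and contains all the numbers $\tau-\alpha_{j_i}$ is at most $(n^2\exp(-c'n))^T\le8^{-n}$. Almost surely this occurs for no pair $(G,\tau)$.

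The interval $I$ contains $[\tau-\delta/2,\tau+\delta/2]$ for some such $\tau$. For some $i$, the number $\tau-\alpha_{j_i}$ lies outside $Z(H)$, and it is within $3\sqrt n$ of $\alpha(H)/2$. Set $x_{j_i}=1$ and set the other $T-1$ variables to zero. This yields at least $2^{|G|-T}\delta/n$ points with $\alpha x\in I$. ■

Next we show that these points spread out in every direction other than $\alpha$.

**Proposition 10.** Almost surely the following holds. For every $F$ with $|F|\ge(\mu+\varepsilon)n$ and every $p\in\mathbb R^F$, we can write $p=\lambda\alpha_F+r$ with the following property. For each closed interval $I$ of length $2\delta$ lying within $\frac32\sqrt n$ of $\alpha(F)/2$, there are $x^+,x^-\in B^F$ with $\alpha x^\pm\in I$ and

$$r(x^+-e/2)\ge\|r\|_\infty/4,\qquad r(x^--e/2)\le-\|r\|_\infty/4.$$

*Proof.* Let $\lambda$ be a median of the ratios $p_j/\alpha_j$. Partition $F$ into sets $F^+$ and $F^-$, each of size at least $\lfloor|F|/2\rfloor$, on which $r\ge0$ and $r\le0$, respectively.

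Let $T$ initially consist of the $\lceil n^{0.9}\rceil$ indices with the largest $|r_j|$. Add indices from the lighter side until

$$|\alpha(T\cap F^+)-\alpha(T\cap F^-)|\le1.$$

By (4), at most $\lceil\varepsilon n/4\rceil$ additions are needed. Put $G=F\setminus T$ and $\rho=\|r_G\|_\infty$. Then $|G|\ge(\mu+\varepsilon/2)n$ and $\|r_T\|_1\ge\max\{n^{0.9}\rho,\|r\|_\infty\}$.

On $T$, let $x^+$ be the incidence vector of $T\cap F^+$. This part contributes $\|r_T\|_1/2$ to $r(x^+-e/2)$, and its weight is within $1/2$ of $\alpha(T)/2$. By Proposition 9, it has at least $2^{|G|}\delta/n^2$ completions on $G$ with $\alpha x^+\in I$.

Let $q\in\{-n,\dots,n\}^G$ be a nearest integer vector to $nr_G/\rho$, with $q=0$ if $\rho=0$. Let

$$A(G,q)=\{x\in B^G:\ |q(x-e/2)|>n^{1.85}\}.$$

By Hoeffding's inequality, $|A(G,q)|\le2^{|G|+1}\exp(-2n^{0.7})$. Apply Proposition 8 to the family of all sets $A(G,q)$. The number of our completions that lie in $A(G,q)$ is at most

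$$2S\big(\delta2^{|G|+1}\exp(-2n^{0.7})+1\big)<2^{|G|}\delta/n^2.$$

Choose a completion outside $A(G,q)$. Its contribution to $r(x^+-e/2)$ has absolute value at most $\rho(n^{0.85}+1)\le\|r_T\|_1/4$. This gives $x^+$. For $x^-$, start from $T\cap F^-$. ■

**Proposition 11.** Let $\ell>2/\varepsilon$ be a fixed integer. Almost surely:

1. No $x\in B^n$ has $ax=b$, and $\alpha_j\ge n^{-2}$ for all $j$.
2. There are no set $L$ of $\ell$ indices, vector $p\in\mathbb Z^L$ and number $\lambda>0$ with
$$\|p\|_\infty\le2^{-\varepsilon n/2}/\delta\qquad\text{and}\qquad\|p/\lambda-\alpha_L\|_\infty\le n^9\delta.$$

*Proof.* For fixed $x$, the event $ax=b$ has probability at most $2/M$. Part 1 follows by union bounds, and it excludes $p=0$ in part 2.

Fix $L$ and $p\ne0$, and let $|p_i|$ be the largest entry. The second inequality forces each other $\alpha_j$, $j\in L$, to lie within $2n^9\delta$ of $\alpha_ip_j/p_i$. Hence the total probability is at most

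$$n^\ell\,(3\cdot2^{-\varepsilon n/2}/\delta)^\ell\,(4n^9\delta)^{\ell-1}=n^{O(1)}2^{-\varepsilon\ell n/2}/\delta\to0.\qquad■$$

From now on, assume that the conclusions of Propositions 9–11 hold. Consider a node with set $F$ of free variables and residual capacity $b'$, and put $\beta=b'/M$. We call the node *central* if $|\beta-\alpha(F)/2|\le\sqrt n+1$.

A point $x\in B^F$ is *near* if $\alpha x\in[\beta-3\delta,\beta-\delta]$. Because $M\alpha x\le ax\le M\alpha x+n$, near points satisfy $b'-3\delta M\le ax\le b'$.

**Proposition 12.** At a fathomed central node with $|F|\ge(\mu+\varepsilon)n$, some cut has a restriction $px\le p_0$ to the free variables such that, for some $\lambda>0$,

$$\|p/\lambda-\alpha_F\|_\infty\le n^4\delta,\qquad p_0/\lambda\le\beta+n^6\delta.$$

In particular, $p_j\neq0$ for all $j\in F$.

*Proof.* Let $Q'\subseteq\mathbb R^F$ be defined by the cuts and bounds alone. It contains the origin. If it contained a point with $ax\ge b'$, it would contain one with $ax=b'$. The relaxation would then have value $b\ge z^*+1$, and the node would not be fathomed. So $ax<b'$ on $Q'$.

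By duality, there are at most $n$ cuts or bounds $p^ix\le p_0^i$ and multipliers $y_i\ge0$ with

$$\sum_iy_ip^i=a_F,\qquad\sum_iy_ip^i_0<b'.$$

At a near point, each term $y_i(p_0^i-p^ix)$ therefore lies in $[0,3\delta M]$. Some $i$ has $\|y_ip^i\|_\infty\ge Mn^{-3}$. Multiply that inequality by $y_i/M$, which does not affect the claim, and call it $px\le p_0$. Then $\|p\|_\infty\ge n^{-3}$, and the slack at every near point lies in $[0,3\delta]$.

Take $\lambda$, $r$ and near points $x^\pm$ from Proposition 10. Then

$$\|r\|_\infty/2\le r(x^+-x^-)\le3\delta+2\delta|\lambda|.$$

Together with $n^{-3}\le|\lambda|+\|r\|_\infty$, this gives $|\lambda|\ge n^{-3}/2$ and $\|r\|_\infty\le n^4\delta|\lambda|$.

We have $p_0\ge0$, and $\beta\ge1$ by (4). If $\lambda$ were negative, the slack at a near point would exceed $3\delta$. Hence $\lambda>0$, and

$$p_0\le\lambda\beta+n\|r\|_\infty+3\delta\le\lambda(\beta+n^6\delta).$$

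Finally, $\alpha_j\ge n^{-2}$ implies that all $p_j$ are positive. So the inequality is a cut and not a bound. ■

We call an LCI *direct* if it is derived from the constraint of (3) or from an earlier direct LCI, possibly after substituting the values of some fixed variables. Direct LCIs need not be simple, and they include the LCIs of all orders used in [14]. We can now state the main result of this section.

**Theorem 13.** Let $\kappa=1/\log_2(2\varphi)\approx0.5902$. Almost surely, the smallest number of nodes in a tree for (3) is

1. $2^{(\kappa+o(1))n}$, if all surrogate LCIs are allowed;
2. $2^{n-o(n)}$, if only simple surrogate LCIs are allowed;
3. $2^{n-o(n)}$, if only direct LCIs are allowed.

The lower bounds hold for any number of cuts. The upper bound in part 1 uses $O(n^2)$ cuts per leaf.

*Proof.* The definition of $\kappa$ says that $\varphi^{\kappa n}=2^{(1-\kappa)n}$.

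**Upper bounds.** Only part 1 needs proof. Let $\mu=1-\kappa$, $k=\lceil\kappa n\rceil$, $U=M/f_{k-1}=\Theta(\delta M)$ and $w=\lfloor a/U\rfloor$. Proposition 9, applied at the root, gives $z^*\ge b-3\delta M$.

A node without feasible points has an infeasible relaxation. At any other node of depth at least $k$, let $z$ be the best value of a feasible point. Theorem 2 generates $wx\le z/U$ with $O(n^2)$ LCIs, and this implies $ax\le z+nU$. So the node is fathomed unless it contains a feasible point with $ax>b-3\delta M-nU$.

A fixed $x$ is such a point with probability $O(n\delta)$, as we see by conditioning on all weights but one. Almost surely there are at most $n^22^n\delta=n^22^{\kappa n}$ such points. Branch completely to depth $k$, and thereafter only at nodes that contain one of them. The tree has at most $2^{k+1}+2n^32^{\kappa n}$ nodes.

**Lower bounds.** Walk from the root to a leaf, choosing each child with probability $1/2$. The sum of $a_j(x_j-\frac12)$ over the fixed variables is a martingale whose final variance is at most $nM^2/4$. By Chebyshev's inequality, the leaf is central with probability at least $3/4$.

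If no central leaf has $|F|\ge(\mu+\varepsilon)n$, the tree therefore has at least $\frac342^{(1-\mu-\varepsilon)n}$ leaves. Suppose there is such a leaf, and let $px\le p_0$ be the integral restriction of the cut from Proposition 12. In each case we obtain a contradiction with Proposition 11. Since $\varepsilon$ can be arbitrarily small, this proves the theorem.

*Case 1.* Take $\mu=1-\kappa$, so that the leaf has depth $k\le(\kappa-\varepsilon)n$. By Proposition 4, the first $\ell$ free variables in the lifting order have coefficients of absolute value at most

$$f_{k+\ell}\le\varphi^{k+\ell}\le\varphi^{\ell-\varepsilon n}/\delta\le2^{-\varepsilon n/2}/\delta.$$

This contradicts Proposition 11.

*Case 2.* Take $\mu=\varepsilon$. The coefficients of a simple LCI are at most $n\le2^{-\varepsilon n/2}/\delta$ in absolute value, which gives the same contradiction.

*Case 3.* Take $\mu=\varepsilon$. Trace the cut back to an LCI $qx\le q_0$ of the constraint of (3). Let $V\supseteq F$ be the set of variables that were not substituted when this LCI was derived. Each later cut in the chain is valid for the 0-1 solutions of its predecessor. So every point of the leaf that satisfies $qx\le q_0$ also satisfies $px\le p_0$.

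Write $q_F=\lambda'\alpha_F+r$ as in Proposition 10. Take $x^+$ near, and take $x^-$ with

$$\alpha x^-\in[\beta+2n^6\delta,\ \beta+2n^6\delta+2\delta].$$

Extend both points to $B^n$ by the fixed values. By Proposition 12, $x^-$ violates $px\le p_0$, so $qx^+\le q_0<qx^-$. Thus

$$0<q(x^--x^+)\le\lambda'\alpha(x^--x^+)-\|r\|_\infty/2,\qquad 0<\alpha(x^--x^+)\le3n^6\delta.$$

It follows that $\lambda'>0$. Rescale the LCI so that $\lambda'=1$. Then

$$\|r\|_\infty\le6n^6\delta,\qquad 0\le q_0-qx^+\le3n^6\delta.$$

It remains to control the coefficients of the fixed variables. For $j\in V\setminus F$, put $d_j=(q_j-\alpha_j)(1-2x_j^+)$. Every $x\in B^n$ that agrees with $x^+$ outside $V$ satisfies

$$\Big|\,q(x-x^+)-\alpha(x-x^+)-\sum_{j\in V\setminus F:\ x_j\ne x^+_j}d_j\,\Big|\le6n^7\delta. \tag{6}$$

Fix $j\in V\setminus F$. By Proposition 9, we can flip $x_j^+$ and choose new values on $F$ so that $\alpha(x-x^+)\in[-2\delta,0]$. This point is feasible, since

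$$ax\le M\alpha x^++n\le b-\delta M+n\le b.$$

Hence $qx\le q_0$, and (6) gives $d_j\le7n^7\delta$.

There is also a feasible point $x$, agreeing with $x^+$ outside $V$, with $qx=q_0$ and $x_j\ne x_j^+$. Indeed, the tight points of the initial cover inequality and the optimal solutions of the lifting problems all remain tight. Among them, each variable of $V$ takes both values.

For this point, $q(x-x^+)\ge0$ and $\alpha(x-x^+)\le4\delta$. So (6) gives

$$d_j\ge-4\delta-6n^7\delta-7n^8\delta.$$

We conclude that $\|q-\alpha_V\|_\infty\le n^9\delta$. In particular, no coefficient on $V$ is zero. Before rescaling, the first $\ell$ coefficients were integers bounded by the constant $f_\ell$, by Proposition 4. This contradicts Proposition 11. ■

The lower bound in part 1 uses only the validity of the cuts and Proposition 4. It therefore holds even if LCIs may be derived from any inequality that is valid for the feasible points of a node. On Chvátal's instances, surrogate constraints already attain the best exponent that sequential lifting of covers permits.

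## References

1. E. BALAS and E. ZEMEL, 1984. Lifting and Complementing Yields All the Facets of Positive Zero-One Programming Polytopes, in *Mathematical Programming*, North-Holland, Amsterdam, 13–24.
2. M. BODUR, A. DEL PIA, S.S. DEY, M. MOLINARO, and S. POKUTTA, 2018. Aggregation-Based Cutting-Planes for Packing and Covering Integer Programs, *Mathematical Programming 171*, 331–359.
3. W.-K. CHEN and Y.-H. DAI, 2018. On the Complexity of Sequentially Lifting Cover Inequalities for the Knapsack Polytope, arXiv:1811.10010.
4. V. CHVÁTAL, 1973. Edmonds Polytopes and a Hierarchy of Combinatorial Problems, *Discrete Mathematics 4*, 305–337.
5. V. CHVÁTAL, 1980. Hard Knapsack Problems, *Operations Research 28*, 1402–1411.
6. H. CROWDER, E. JOHNSON, and M. PADBERG, 1983. Solving Large-Scale Zero-One Linear Programming Problems, *Operations Research 31*, 803–834.
7. F. EISENBRAND and A.S. SCHULZ, 2003. Bounds on the Chvátal Rank of Polytopes in the 0/1-Cube, *Combinatorica 23*, 245–261.
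8. Y. FILMUS, P. HRUBEŠ, and M. LAURIA, 2016. Semantic Versus Syntactic Cutting Planes, in *Proceedings of the 33rd Symposium on Theoretical Aspects of Computer Science*.
9. M. FISCHETTI and A. LODI, 2010. On the Knapsack Closure of 0-1 Integer Linear Programs, *Electronic Notes in Discrete Mathematics 36*, 799–804.
10. M. GLÄSER and M.E. PFETSCH, 2023. Sub-Exponential Lower Bounds for Branch-and-Bound with General Disjunctions via Interpolation, arXiv:2308.04320.
11. F. GLOVER, H.D. SHERALI, and Y. LEE, 1997. Generating Cuts from Surrogate Constraint Analysis for Zero-One and Multiple Choice Programming, *Computational Optimization and Applications 8*, 151–172.
12. Z. GU, 1995. *Lifted Cover Inequalities for 0-1 and Mixed 0-1 Integer Programs*, Ph.D. Thesis, Georgia Institute of Technology.
13. Z. GU, G.L. NEMHAUSER, and M.W.P. SAVELSBERGH, 1998. Lifted Cover Inequalities for 0-1 Integer Programs: Computation, *INFORMS Journal on Computing 10*, 427–437.
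14. Z. GU, G.L. NEMHAUSER, and M.W.P. SAVELSBERGH, 1999. Lifted Cover Inequalities for 0-1 Integer Programs: Complexity, *INFORMS Journal on Computing 11*, 117–123.
15. B. HUNSAKER and C.A. TOVEY, 2005. Simple Lifted Cover Inequalities and Hard Knapsack Problems, *Discrete Optimization 2*, 219–228.
16. G.S. LUEKER, 1998. Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems, *Random Structures and Algorithms 12*, 51–62.
17. A.M. ODLYZKO, 1988. On Subspaces Spanned by Random Selections of ±1 Vectors, *Journal of Combinatorial Theory, Series A 47*, 124–133.
18. T. ROTHVOSS and L. SANITÀ, 2017. 0/1 Polytopes with Quadratic Chvátal Rank, *Operations Research 65*, 212–220.
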